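\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{\textbf{A Short Proof for the Distributed One-Step Estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging local M-estimators is a basic method of distributed inference.
Huang and Huo (2015) improve the average by one Newton step, and give a central limit theorem and a mean squared error bound for the result.
We derive both from a single deterministic inequality that holds for every data set.
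The proof needs no preliminary consistency argument, no good events and no bias calculation.
Probability enters only at the end, through the moments of a sample mean and the ordinary central limit theorem.
The original proof of the mean squared error bound takes for granted that the error of the Newton iterate is at most the diameter of the parameter space.
We show that the bound is false without some such provision, and prove it, with the original leading constant and rates, for the error truncated at that diameter.
This covers the case treated originally, as well as the projected estimator.
\end{abstract}

\section{Introduction}

When $N$ observations are spread over $k$ machines, moving them to one place can cost far more than analyzing them.
A cheap alternative is to compute an M-estimator on each machine and average the results.
Averaging reduces the variance of the local estimators but keeps their bias, so it deteriorates when $k$ is large.
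A Newton step from the average removes much of this bias and costs one more round of communication.

We first review the existing analyses.
\citet{zhang} show that the average has mean squared error $O(N^{-1}+k^2N^{-2})$ under eighth moment conditions.
\citet{huang} introduce the distributed one-step estimator under the same conditions.
Their Theorem 3.4 is asymptotic normality, with the centralized covariance $\Sigma$, when $k=O(\sqrt N)$.
Their Theorem 3.5 is the mean squared error bound $2\Tr[\Sigma]/N+O(N^{-2})+O(k^4N^{-4})$.
The proof follows the route of Zhang et al.
It defines good events and bounds their probabilities, obtains a first rate for the local estimators, estimates moments of Hessians along random segments, and splits the average into bias and fluctuation.
The Newton iterate is then estimated twice, first crudely and then sharply, and normality has its own argument.
\citet{jordan} study a related step that uses the Hessian of one machine; they also work with good events, and assume sixteen moments.
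\citet{wu} study quasi-Newton updates and, in fixed dimension, reach efficiency after one update when $k=o(N^{3/4})$.

Our tools come from the literature on a single sample.
\citet[Lemma 2]{hjort} locate the minimizer of a convex function by examining a small sphere around the minimizer of an approximation.
They point out that this makes a separate proof of consistency unnecessary.
Part (a) of our Lemma \ref{lem:det} is proved by a gradient version of their argument.
\citet{kuchibhotla} advocates deterministic inequalities for M-estimators, and obtains linear expansions from the Banach fixed point theorem under a smallness condition.
We take the deterministic viewpoint from that work.
The identity behind part (b) of the lemma is the usual one in the theory of one-step estimators \citep[Section 5.7]{vdv}.

In this paper, we combine these ideas into a short and self-contained proof of the two theorems of Huang and Huo.
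Each estimator is compared with its linear approximation, and the difference is bounded by the square of the length of one sample mean (plus, for a Newton step, the error of the starting point, before squaring).
Compactness makes such a bound trivial when that length is large, so it holds for every data set and no event has to be excluded.
The local linear approximations average exactly to the global one, so the bounds combine by the triangle inequality.
The outcome is inequality \eqref{eq:key}, and one expectation of it yields both theorems.
None of the intermediate probabilistic estimates listed above is needed.

The mean squared error statement requires a correction.
The original proof bounds the error of the Newton iterate by the diameter $D$ of the parameter space, although the iterate can leave that space.
Its mean squared error can in fact be infinite for all $N$ and $k$.
We therefore state the bound for the error truncated at $D$.
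The central limit theorem needs no truncation.

Section \ref{sec:form} defines the estimators, and Section \ref{sec:main} states the assumptions and theorems.
Section \ref{sec:ex} gives two counterexamples that explain the form of the statements, and Section \ref{sec:conc} concludes.
The appendix contains the complete proof.

\section{Problem Formulation}
\label{sec:form}

\subsection{Notations}
The data set $S$ consists of $N=nk$ independent copies of a random element $X$.
It is split into blocks $S_1,\dots,S_k$ of size $n$, without reference to the observed values.
The criterion $m(x;\theta)$ is twice continuously differentiable in $\theta\in\Theta\subset\mathbb R^d$, and dots denote derivatives in $\theta$.
For a finite nonempty data set $T$, put
$$
M_T(\theta)=\frac1{|T|}\sum_{x\in T}m(x;\theta),\qquad M_0(\theta)=\E[m(X;\theta)].
$$
The target $\theta_0$ is the maximizer of $M_0$ over $\Theta$.
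We write $\|\cdot\|$ for the Euclidean norm, $\opn{\cdot}$ for the operator norm, $\succeq$ for the order on symmetric matrices, and $a\wedge b$ for $\min(a,b)$.

\subsection{Simple Averaging Estimator}
Machine $i$ returns a maximizer $\theta_i$ of $M_{S_i}$ over $\Theta$, chosen from its own data by a fixed measurable rule.
The average is
$$
\theta^{(0)}=\frac1k\sum_{i=1}^k\theta_i .
$$

\subsection{One-step Estimator}
The machines next report their gradients and Hessians at $\theta^{(0)}$.
Since $M_S$ is the average of the $M_{S_i}$, the center can compute
$$
\theta^{(1)}=\theta^{(0)}-\ddot M_S(\theta^{(0)})^{-1}\dot M_S(\theta^{(0)}).
$$
If a Newton step is undefined because the Hessian is singular, we count its distance from every point as $+\infty$.

\section{Main Results}
\label{sec:main}

\subsection{Assumptions}
The assumptions are those of \citet{huang}.
They impose concavity in the text preceding their Assumption 3.2.
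They use the interior position of $\theta_0$ implicitly, through the first-order conditions; it is explicit in \citet[Assumption 1]{zhang}, whose setting they adopt.

\begin{assumption}[parameter space]
\label{as:space}
The set $\Theta$ is compact and convex, has diameter $D$, and contains a ball $B_\delta=\{\theta\in\mathbb R^d:\|\theta-\theta_0\|\le\delta\}$ with $\delta>0$.
\end{assumption}

\begin{assumption}[concavity and invertibility]
\label{as:inv}
Each $m(x;\cdot)$ is concave on $\Theta$, and $A=-\ddot M_0(\theta_0)$ satisfies $A\succeq\lambda I$ for some $\lambda>0$.
\end{assumption}

\begin{assumption}[smoothness]
\label{as:smooth}
There are constants $G,H,L$ and a function $L(x)\ge0$ with $\E[L(X)^8]\le L^8$ such that, for all $\theta,\theta'\in B_\delta$ and all $x$,
\begin{gather*}
\E\|\dot m(X;\theta)\|^8\le G^8,\qquad
\E\opn{\ddot m(X;\theta)-\ddot M_0(\theta)}^8\le H^8,\\
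\opn{\ddot m(x;\theta)-\ddot m(x;\theta')}\le L(x)\|\theta-\theta'\|.
\end{gather*}
\end{assumption}

The last assumption gives $\dot m$ and $\ddot m$ integrable envelopes on $B_\delta$, so we may differentiate under the expectation.
As $\theta_0$ is an interior maximizer,
\begin{equation}
\label{eq:centered}
\E[\dot m(X;\theta_0)]=0,\qquad \E[\ddot m(X;\theta_0)]=-A .
\end{equation}

\subsection{Asymptotic Properties and Mean Squared Error Bound}
Let $\Sigma=A^{-1}\E[\dot m(X;\theta_0)\dot m(X;\theta_0)^{\top}]A^{-1}$.
The constants in our error bounds do not depend on $n$ or $k$.

\begin{theorem}
\label{thm:clt}
Suppose Assumptions \ref{as:space}--\ref{as:smooth} hold and $N\to\infty$.
If $k=O(\sqrt N)$, or more generally $k=o(N^{3/4})$, then
$$
\theta^{(1)}\xrightarrow{P}\theta_0
\qquad\text{and}\qquad
\sqrt N(\theta^{(1)}-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma).
$$
\end{theorem}

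\begin{theorem}
\label{thm:mse}
Suppose Assumptions \ref{as:space}--\ref{as:smooth} hold. For all $n,k\ge1$,
$$
\E\big[(\|\theta^{(1)}-\theta_0\|\wedge D)^2\big]\le\frac{2\Tr[\Sigma]}{N}+O(N^{-2})+O(k^4N^{-4}).
$$
For $k=O(\sqrt N)$ the right side is $2\Tr[\Sigma]/N+O(N^{-2})$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:proof}.

\begin{remark*}
Appendix D of \citet{huang} uses $\|\theta^{(1)}-\theta_0\|\le D$ both on and off its good event $E_4$.
Whenever that inequality holds, the truncation is inactive and Theorem \ref{thm:mse} is exactly their Theorem 3.5.
In general the truncation cannot be dropped (Section \ref{sec:infinite}), but projection serves the same purpose.
\end{remark*}

\newtheorem{corollary}[theorem]{Corollary}
\begin{corollary}
Let $\tilde\theta^{(1)}$ be the Euclidean projection of $\theta^{(1)}$ onto $\Theta$, or $\theta^{(0)}$ if the step is undefined.
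Under the same assumptions, $\E\|\tilde\theta^{(1)}-\theta_0\|^2$ obeys the bound of Theorem \ref{thm:mse}.
\end{corollary}
\begin{proof}
Projection onto $\Theta$ does not increase the distance to $\theta_0\in\Theta$, so $\|\tilde\theta^{(1)}-\theta_0\|\le\|\theta^{(1)}-\theta_0\|\wedge D$.
\end{proof}

\section{Examples}
\label{sec:ex}
Both examples have a quadratic criterion.
Hence $\theta^{(1)}$ is the unconstrained maximizer of $M_S$, whatever the values of $k$ and $\theta^{(0)}$.

\subsection{Linear Regression with Infinite Mean Squared Error}
\label{sec:infinite}
Let $U$ be uniform on $(0,1)$, let $V=e^{-1/U}$, and let $Y$ be an independent standard normal variable.
Take $X=(V,Y)$, $\Theta=[-1,1]$ and $m(v,y;\theta)=-(y-\theta v)^2/2$.
Then $\theta_0=0$ and $A=\E[V^2]>0$.
The gradient has all moments, and the Hessian $-v^2$ is bounded, negative and constant in $\theta$.
Thus all three assumptions hold.
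Here $\theta^{(1)}=\sum_jV_jY_j/\sum_jV_j^2$.
For $0<a<1$, restricting to the event that every $U_j\le a$ gives
$$
\E[(\theta^{(1)}-\theta_0)^2]=\E\Big[\frac1{\sum_{j=1}^NV_j^2}\Big]\ge\frac{a^Ne^{2/a}}{N}.
$$
Letting $a\downarrow0$ shows that the untruncated mean squared error is infinite for every $n$ and $k$.

\subsection{Gaussian Mean with a Boundary Maximizer}
Take $X\sim\mathbf N(-1,1)$, $\Theta=[0,1]$ and $m(x;\theta)=-(x-\theta)^2/2$.
Then $\theta_0=0$, and the assumptions hold except that $\theta_0$ is not interior.
The estimator $\theta^{(1)}$ is the sample mean and converges to $-1$.
So the interior condition cannot be omitted from either theorem.

\section{Conclusion}
\label{sec:conc}
The rate of the distributed one-step estimator comes from squaring twice.
Sample means on one machine fluctuate at order $n^{-1/2}$, so each local estimator is linear up to an error of order $n^{-1}$.
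Averaging preserves the linear part and does not enlarge that error.
The Newton step squares it to $n^{-2}$, which appears as $n^{-4}=k^4N^{-4}$ in the mean squared error.
Inequality \eqref{eq:key} records these steps for a fixed data set.
It uses no independence, so it remains available for other sampling schemes in which the moments of sample means can be bounded.

\appendix

\section*{Appendix Overview}
Appendix \ref{app:mom} introduces one sample mean and bounds its moments.
Appendix \ref{app:det} proves the deterministic lemma, and Appendix \ref{app:proof} deduces the theorems.
Translating $\Theta$ and dividing $m$ by $\lambda$ change neither the estimation errors nor $\Sigma$.
We therefore assume throughout that
$$
\theta_0=0\qquad\text{and}\qquad A\succeq I .
$$

\section{Bounds on Gradient and Hessian}
\label{app:mom}
Stack the centered gradient, Hessian and Lipschitz coefficient into one vector,
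$$
\xi(x)=\big(\dot m(x;0),\ \ddot m(x;0)+A,\ L(x)-\E[L(X)]\big)\in\mathbb R^{d+d^2+1}.
$$
By \eqref{eq:centered} and Assumption \ref{as:smooth}, $\xi(X)$ has mean zero and a finite eighth moment.
For a data set $T$, define its noise level and its linear approximation by
$$
\eps_T=\Big\|\frac1{|T|}\sum_{x\in T}\xi(x)\Big\|,\qquad u_T=A^{-1}\dot M_T(0).
$$
The operator norm is at most the Frobenius norm, so the three blocks of $\xi$ give
\begin{equation}
\label{eq:blocks}
\|u_T\|\le\eps_T,\qquad
\opn{\ddot M_T(0)+A}\le\eps_T,\qquad
\frac1{|T|}\sum_{x\in T}L(x)\le L+\eps_T .
\end{equation}
The moments of $\eps_T$ are bounded by the classical counting argument.

\begin{lemma}
\label{lem:mom}
Let $q\ge2$ be even, and let $Z_1,\dots,Z_\ell$ be i.i.d.\ centered random vectors with $\E\|Z_1\|^q<\infty$. Then
$$
\E\Big\|\frac1\ell\sum_{j=1}^\ell Z_j\Big\|^q\le(q/2)^q\,\ell^{-q/2}\,\E\|Z_1\|^q .
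$$
\end{lemma}
\begin{proof}
Expand $\|\sum_jZ_j\|^q$ into the products $\langle Z_{j_1},Z_{j_2}\rangle\cdots\langle Z_{j_{q-1}},Z_{j_q}\rangle$.
A product in which some index occurs exactly once has mean zero.
Every other product has at most $q/2$ distinct indices, so there are at most $\ell^{q/2}(q/2)^q$ of them.
By H\"older's inequality, each has mean at most $\E\|Z_1\|^q$.
\end{proof}

\section{Error Bound of a Maximizer and of a Newton Step}
\label{app:det}

\begin{lemma}
\label{lem:det}
There is a constant $C$ such that the following hold for every data set $T$.
\begin{enumerate}
\item[(a)] Every maximizer $\hat\theta$ of $M_T$ over $\Theta$ satisfies $\|\hat\theta-u_T\|\le C\eps_T^2$.
\item[(b)] For every $\theta\in\Theta$, the Newton step $\theta^+=\theta-\ddot M_T(\theta)^{-1}\dot M_T(\theta)$ satisfies
$$\|\theta^+-u_T\|\wedge D\le C(\eps_T+\|\theta\|)^2 .$$
\end{enumerate}
\end{lemma}

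\begin{proof}
Drop the subscript $T$, and set
$$
c=\frac\delta2\wedge\frac1{16(L+1)},\qquad C=\frac{D}{c^2}+\frac1c .
$$
Take any $t>\eps$ in case (a), and any $t>\eps+\|\theta\|$ in case (b).
It suffices to bound the left side by $Ct^2$.
If $t>c$, the left side is at most $D+t\le Ct^2$.
So let $t\le c$ and put $s=t^2/c\le t$.
We show that the left side is at most $s$.

Let $r(z)=\dot M(z)+A(z-u)$, so that $r(0)=0$ and $\dot r(z)=\ddot M(z)+A$.
The ball $\|z\|\le2t$ lies in $B_\delta$.
On it, \eqref{eq:blocks} and the Lipschitz condition give
$\opn{\dot r(z)}\le t+2t(L+t)\le2(L+1)t$.
Using the choice of $c$ and integrating from $0$ to $z$, we get
\begin{equation}
\label{eq:r}
\opn{\dot r(z)}\le\frac t{8c}
\quad\text{and}\quad
\|r(z)\|\le\frac s4
\qquad\text{for }\|z\|\le2t .
\end{equation}

(a) Suppose $\|\hat\theta-u\|>s$, and let $z$ be the point at distance $s$ from $u$ on the segment from $u$ to $\hat\theta$.
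Then $\|z\|\le2t$, and by \eqref{eq:r},
$$
\langle\dot M(z),z-u\rangle=\langle r(z),z-u\rangle-\langle A(z-u),z-u\rangle\le\frac{s^2}4-s^2<0 .
$$
Since $\hat\theta-z$ is a positive multiple of $z-u$, concavity gives
$M(\hat\theta)\le M(z)+\langle\dot M(z),\hat\theta-z\rangle<M(z)$.
This contradicts the maximality of $\hat\theta$.

(b) By \eqref{eq:r}, $-\ddot M(\theta)=A-\dot r(\theta)\succeq\frac78I$, so the step is defined.
Moreover,
$$
-\ddot M(\theta)(\theta^+-u)=\dot M(\theta)-\ddot M(\theta)(\theta-u)=r(\theta)-\dot r(\theta)(\theta-u).
$$
As $\|\theta-u\|\le t$, the right side has norm at most $s/4+s/8$.
Hence $\|\theta^+-u\|\le\frac87\cdot\frac38s\le s$.
\end{proof}

\section{Proof of Theorems \ref{thm:clt} and \ref{thm:mse}}
\label{app:proof}

\begin{proof}
Because $u_S=\frac1k\sum_iu_{S_i}$, Lemma \ref{lem:det}(a) applied on each machine gives
$$
\|\theta^{(0)}\|\le\|u_S\|+\frac1k\sum_{i=1}^k\|\theta_i-u_{S_i}\|\le\eps_S+\frac Ck\sum_{i=1}^k\eps_{S_i}^2 .
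$$
By convexity $\theta^{(0)}\in\Theta$.
Lemma \ref{lem:det}(b) with $T=S$ then shows that, for every data set,
\begin{equation}
\label{eq:key}
R:=\|\theta^{(1)}-u_S\|\wedge D\ \le\ C\Big(2\eps_S+\frac Ck\sum_{i=1}^k\eps_{S_i}^2\Big)^2 .
\end{equation}
Square this and take expectations.
Convexity of the fourth power and Lemma \ref{lem:mom}, with $q=4$ and $q=8$, yield
\begin{equation}
\label{eq:R}
\E[R^2]\le8C^2\big(16\,\E[\eps_S^4]+C^4\,\E[\eps_{S_1}^8]\big)=O(N^{-2}+n^{-4}).
\end{equation}

The vector $u_S$ is the mean of $N$ i.i.d.\ centered vectors with covariance $\Sigma$, so $\E\|u_S\|^2=\Tr[\Sigma]/N$.
Since $\|\theta^{(1)}\|\wedge D\le\|u_S\|+R$,
$$
\E\big[(\|\theta^{(1)}\|\wedge D)^2\big]\le\frac{2\Tr[\Sigma]}N+2\,\E[R^2].
$$
With \eqref{eq:R} and $n=N/k$, this is Theorem \ref{thm:mse}.

For Theorem \ref{thm:clt}, fix $\eta>0$.
Once $\eta<D\sqrt N$, Markov's inequality and \eqref{eq:R} give
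$$
\Pr\big(\sqrt N\|\theta^{(1)}-u_S\|>\eta\big)=\Pr\big(\sqrt NR>\eta\big)\le\frac{N\,\E[R^2]}{\eta^2}=O(N^{-1}+k^4N^{-3}),
$$
which tends to zero when $k=o(N^{3/4})$.
By the central limit theorem, $\sqrt Nu_S\xrightarrow{d}\mathbf N(0,\Sigma)$.
Slutsky's lemma gives the same limit for $\sqrt N\theta^{(1)}$, and consistency follows.
\end{proof}

\begin{remark*}
Both theorems remain true with fourth moments in place of eighth moments in Assumption \ref{as:smooth}.
For this extension only, we use the split into bias and fluctuation from the earlier proofs.
Lemma \ref{lem:det}(a) gives
$$
\|\theta_i\|\le(\eps_{S_i}+C\eps_{S_i}^2)\wedge D\le(1+C+D)\eps_{S_i},
\qquad
\|\E[\theta_i]\|=\|\E[\theta_i-u_{S_i}]\|\le C\,\E[\eps_{S_i}^2].
$$
Thus $\E\|\theta_i\|^4=O(n^{-2})$ and $\|\E[\theta_i]\|=O(n^{-1})$.
Lemma \ref{lem:mom} with $q=4$, applied to the i.i.d.\ vectors $\theta_i-\E[\theta_i]$, now gives $\E\|\theta^{(0)}\|^4=O(N^{-2}+n^{-4})$.
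By Lemma \ref{lem:det}(b), $R^2\le8C^2(\eps_S^4+\|\theta^{(0)}\|^4)$.
So $\E[R^2]=O(N^{-2}+n^{-4})$ again, and the rest of the proof is unchanged.
\end{remark*}

\end{document}
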